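\documentclass[a4paper,10pt]{article}

\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lema}{Lemma}
\newtheorem{rema}{Remark}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sgn}{\mathrm{sgn}}
\def\va{\varepsilon}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{{\mathbb R}}
\def\ls{\leqslant}
\def\gs{\geqslant}
\def\1{\mathbf{1}}

\begin{document}

\title{\bf Optimal factors in the dilated L\'evy--Ottaviani inequality for monotone Bernoulli processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X=\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i$ and $Y=\sum_{i=1}^n a_i(1)\va_i$, where the $\va_i$ are independent symmetric signs and the functions $a_i$ are non-negative and non-decreasing. Bednorz and Martynek proved that $\P(X\gs 8u)\ls 53\,\P(Y\gs u)$ for $u>0$. We show that $\P(X\gs 3u)\ls 3\,\P(Y\gs u)$. If moreover $a_1\gs\dots\gs a_n$, as in a conjecture of Szatzschneider, we obtain the conjectured factor $2$ at a dilated level: $\P(X\gs 250u)\ls 2\,\P(Y\gs u)$. In both cases the factor on the right is the smallest possible, however large a dilation is allowed on the left. Without the ordering, the factor $2$ is valid once the level $u$ is shifted by $\frac83\max_i a_i(1)$.
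\end{abstract}

\section{Introduction}

Throughout the paper $\va_1,\dots,\va_n$ are independent random signs, each equal to $1$ or $-1$ with probability $1/2$, and $a_1,\dots,a_n:[0,1]\to[0,\infty)$ are non-decreasing functions. We write $w_i=a_i(1)$ and
$$
X=\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i,\qquad Y=\sum_{i=1}^n w_i\va_i,\qquad \sigma^2=\sum_{i=1}^n w_i^2,\qquad \|w\|_\infty=\max_i w_i .
$$
Our subject is the inequality
\begin{equation}\label{cC}
\P(X\gs cu)\ls C\,\P(Y\gs u),\qquad u>0,
\end{equation}
in which we call $c$ the \emph{dilation} and $C$ the \emph{factor}. If each $a_i$ makes a single jump from $0$ to $w_i$, then (\ref{cC}) with $c=1$ and $C=2$ is the L\'evy--Ottaviani inequality. Szatzschneider \cite{Sza} conjectured that $\P(X\gs1)\ls2\,\P(Y\gs1)$ for right-continuous $a_i$ such that
\begin{enumerate}
\item[(S1)] $a_1(t)\gs a_2(t)\gs\dots\gs a_n(t)$ for all $t$,
\item[(S2)] $w_1+\dots+w_n\gs 1+2w_1$,
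\end{enumerate}
and verified this for $n=3,4$. Bednorz and Martynek \cite{BM} combined a concentration inequality with chaining to prove (\ref{cC}), without (S1) or (S2), for $(c,C)=(8,53)$. They also gave the pairs $(6,430)$ and $(14.6,16)$. We know of no better pairs in the literature.

We determine the least factor for which (\ref{cC}) holds with some universal dilation, both with and without (S1). The lower bounds come from two small examples. That the factor $2$ cannot be reduced for $c=1$ was already noted in \cite{Sza}.

\begin{prop}\label{examples}
Let $c>0$ and $n\gs4$. There are right-continuous functions $a_i$ satisfying {\rm(S2)} for which $\P(X\gs c)=3\,\P(Y\gs1)>0$. There are also right-continuous functions satisfying {\rm(S1)} and {\rm(S2)} for which $\P(X\gs c)=2\,\P(Y\gs1)>0$.
\end{prop}
\begin{proof}
Put $A=\max\{c,1\}$ and $a_i=0$ for $i>4$. For $i\ls4$ let $a_i=0$ on $[0,i/5)$, $a_i=2^{i-1}A$ on $[i/5,1)$ and $a_i(1)=8A$. If $\va_i=1$ for some $i\ls 4$, then the process is at least $A$ at time $i/5$. Hence $\P(X\gs c)=15/16$, while $\P(Y\gs1)=5/16$. For the second claim take $a_i=A\1_{[i/5,1]}$ for $i\ls4$. Then the two probabilities are $10/16$ and $5/16$.
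\end{proof}

\noindent Our main results show that these examples are extremal.

\begin{theo}\label{three}
For all non-decreasing $a_1,\dots,a_n:[0,1]\to[0,\infty)$ and all $u>0$,
$$
\P\Big(\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i\gs 3u\Big)\ls 3\,\P\Big(\sum_{i=1}^n a_i(1)\va_i\gs u\Big).
$$
\end{theo}

\begin{theo}\label{two}
If in addition {\rm(S1)} holds, then for all $u>0$,
$$
\P\Big(\sup_{t\in[0,1]}\sum_{i=1}^n a_i(t)\va_i\gs 250u\Big)\ls 2\,\P\Big(\sum_{i=1}^n a_i(1)\va_i\gs u\Big).
$$
\end{theo}

\noindent Theorem \ref{three} lowers both constants in each of the three pairs from \cite{BM}. Theorem \ref{two} is Szatzschneider's inequality with the conjectured factor and a universal dilation. We do not claim that the dilations $3$ and $250$ are optimal, and we make no claim about $c=1$. Both theorems rest on a reflection principle in which the level is shifted instead of dilated.

\begin{theo}\label{shift}
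For all non-decreasing $a_1,\dots,a_n:[0,1]\to[0,\infty)$ and all $u>0$,
\begin{align}
\P\big(X\gs u+\tfrac83\|w\|_\infty\big)&\ls 2\,\P(Y\gs u),\label{shift2}\\
\P\big(X\gs u+2\|w\|_\infty\big)&\ls e\,\P(Y\gs u).\label{shifte}
\end{align}
\end{theo}

\noindent In particular, if all $w_i\ls\delta u$, then the inequality in (\ref{cC}) holds with $C=2$ and $c=1+8\delta/3$. For comparison, the shift in \cite[Corollary 2]{BM} exceeds $\E X$, which can be of order $\sigma$. If the signs are replaced by standard Gaussian variables, (\ref{shift2}) holds with no shift, by Slepian's lemma \cite{Sle} and a comparison with Brownian motion.

In Section 2 we prove Theorem \ref{shift} by means of a discrete substitute for that comparison. In Section 3 we treat the large coefficients with Sperner's theorem and obtain Theorem \ref{three}. Theorem \ref{two} is equivalent to $\P(|Y|<u)\ls\P(X<250u)$, where both sides may be very small. It requires a lower bound on the probability that the process stays below a given level, and is proved in Section 4.

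We close the introduction with the known facts that we use, apart from the inequalities of Cantelli, Doob, Hoeffding and L\'evy. The numbers $p_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$, $k\gs0$, are non-increasing and satisfy $p_k\gs1/(2\sqrt k)$ for $k\gs1$. By reflection,
\begin{equation}\label{ballot}
\P(\va_1+\dots+\va_j\ls0\ \text{ for all } j\ls k)=p_k .
\end{equation}
Sperner's theorem \cite{Spe} states that an antichain in $\{-1,1\}^k$ has at most $2^kp_k$ elements, with equality only for a middle layer. A middle layer consists of all vectors with exactly $j$ coordinates equal to $1$, where $j=\lfloor k/2\rfloor$ or $j=\lceil k/2\rceil$. Harris' inequality \cite{Har} states that two bounded, coordinatewise non-increasing functions of independent real random variables have non-negative covariance. Szarek's inequality \cite{Szar} reads
\begin{equation}\label{szarek}
\E\Big|\sum_i x_i\va_i\Big|\gs\Big(\frac12\sum_i x_i^2\Big)^{1/2}.
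\end{equation}
Finally, let $\Gamma_\alpha$ have density proportional to $y^{\alpha-1}e^{-y}$ on $(0,\infty)$. Chen and Rubin \cite{CR} proved that the median of $\Gamma_\alpha$ is greater than $\alpha-1/3$.

\section{Reflection}

We first pass to discrete time. The closure of $\{(a_1(t),\dots,a_n(t)):t\in[0,1]\}$ is compact and is totally ordered by the coordinatewise order. For each of the $2^n$ sign vectors choose a point of this closure at which the supremum is attained, and add the points $0$ and $w$. This gives vectors $0=b^0\ls b^1\ls\dots\ls b^N=w$ such that
\begin{equation}\label{chain}
X\ls\max_{0\ls j\ls N}\sum_{i=1}^n b^j_i\va_i .
\end{equation}
This remains true if we insert further points on the segments $[b^{j-1},b^j]$. Put $v_j=\sum_i(b_i^j)^2$.

Let $U_{ij}$ be uniform on $[-1,1]$ and independent of each other and of the signs, and let $\mathcal F_j$ be generated by the $U_{il}$ with $l\ls j$. With the convention $\sgn(0)=1$, define
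$$
m_i(0)=0,\qquad m_i(j)=b_i^j\,\sgn\big(m_i(j-1)+b_i^jU_{ij}\big),\qquad M_j=\sum_{i=1}^n m_i(j).
$$
Each $m_i$ has deterministic modulus. It is a discrete analogue of the parabolic martingale of \'Emery \cite{Em}.

\begin{lema}\label{mart}
The sequences $M_j$ and $M_j^2-v_j$ are martingales. Each $M_j$ is a non-decreasing function of the variables $U_{il}$ and has the law of $\sum_i b^j_i\va_i$. Moreover, for $\lambda>0$,
\begin{equation}\label{comp}
\P(X\gs\lambda)\ls\P\big(\max_{j\ls N}M_j\gs\lambda\big).
\end{equation}
\end{lema}
\begin{proof}
Since $|m_i(j-1)|=b_i^{j-1}\ls b_i^j$, we have $\E(m_i(j)\mid\mathcal F_{j-1})=m_i(j-1)$. So the $m_i$ are independent martingales, and $M_j$ and $M_j^2-v_j=\sum_{i\ne l}m_i(j)m_l(j)$ are martingales too. The variable $m_i(j)$ is centered with modulus $b_i^j$, so it has the law of $b_i^j\va_i$. Monotonicity follows from the recursion.

Fix $i$ and real numbers $h_0,\dots,h_N$. Each event $\{b_i^j\va_i<h_j\}$ is empty, equal to $\{\va_i=-1\}$, or certain. These events are therefore nested, and
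$$
\P(m_i(j)<h_j\text{ for all }j)\ls\min_j\P(b_i^j\va_i<h_j)=\P(b_i^j\va_i<h_j\text{ for all }j).
$$
Condition on all summands other than the $i$th. We see that replacing $(m_i(j))_j$ by $(b_i^j\va_i)_j$ cannot decrease the probability that the sum stays below $\lambda$. Doing this for $i=1,\dots,n$ in turn and using (\ref{chain}) gives (\ref{comp}).
\end{proof}

\noindent The last step is the classical Fr\'echet bound, together with the stability of the orthant order under independent sums (see \cite{MS}). From (\ref{comp}) and Doob's inequality we get
\begin{equation}\label{doob}
\lambda\,\P(X\gs\lambda)\ls\E Y_+\ls\sigma/2,\qquad\lambda>0 .
\end{equation}
This bound also follows from the maximal inequality of Newman and Wright \cite{NW} for associated variables.

The increments of $M$ are not conditionally symmetric, so we need a bound on their medians. The second estimate below is a special case of Feige's inequality, recently proved in \cite{Fu,Nie}. We derive both estimates directly from the zero-bias identity \cite{GR} and the solution of the Stein equation for the Poisson law \cite{Chen}. We have not tried to optimize the number $4/3$.

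\begin{lema}\label{median}
Let $W=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent and centered, and each takes at most two values, which differ by at most $1$. Then
$$
\P(W\gs4/3)\ls1/2\qquad\text{and}\qquad\P(W\gs1)\ls1-1/e .
$$
\end{lema}
\begin{proof}
Discard the summands that vanish identically, and put $\nu_i=\Var(\xi_i)$ and $\nu=\sum_i\nu_i$. If $\nu\ls1$, Cantelli's inequality gives $\P(W\gs1)\ls1/2$. So assume $\nu>1$. We will show that
\begin{equation}\label{gamma}
\P(W\gs d+1)\ls\P(\Gamma_{\nu+d}\ls\nu)\qquad\text{for every }d\gs0 .
\end{equation}

Write $D_\delta g(x)=(g(x+\delta)-g(x))/\delta$ and $L_\delta g(x)=xg(x)-\nu D_\delta g(x)$. Define the random variable $\delta_i$ so that $\xi_i+\delta_i$ is the other value of $\xi_i$; thus $0<|\delta_i|\ls1$. A function on a two-point set is affine. Conditioning on the other summands therefore gives $\E\xi_ig(W)=\nu_i\E D_{\delta_i}g(W)$ for every $g$, whence
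\begin{equation}\label{stein}
\sum_i\frac{\nu_i}{\nu}\,\E L_{\delta_i}g(W)=0 .
\end{equation}
Let $K(x,s)=\exp(xs-\nu(e^s-1-s))$ and
$$
g_-(x)=\int_0^\infty K(x,s)\,ds\quad(x\in\R),\qquad g_+(x)=\int_{-\infty}^0K(x,s)\,ds\quad(x>-\nu).
$$
Both functions are positive, smooth and convex, $g_-$ is increasing and $g_+$ is decreasing. Since $\partial_sK=(x-\nu(e^s-1))K$, we have $L_1g_\pm=\pm1$. Put $h_\pm=g_\pm/g_\pm(d)$, and let $g$ be the continuous function equal to $h_-$ on $(-\infty,d]$ and to $h_+$ on $[d,\infty)$. We bound $L_\delta g$ from below for $0<|\delta|\ls1$.

If $x\gs d+1$, then $D_\delta g(x)=D_\delta h_+(x)\ls D_1h_+(x)$ by convexity, so
$$
L_\delta g(x)\gs L_1h_+(x)=1/g_+(d).
$$
If $x\ls d$, we use that $g'\ls h_-'$ on $\R\setminus\{d\}$. This gives $D_\delta g(x)\ls D_\delta h_-(x)\ls D_1h_-(x)$, so
$$
L_\delta g(x)\gs L_1h_-(x)=-1/g_-(d).
$$
If $d<x<d+1$, we use that $g'\ls h_-'(d)\ls D_1h_-(d)$ on $\R\setminus\{d\}$. The function $xg_+(x)=1+\nu D_1g_+(x)$ is non-decreasing, so $xg(x)\gs dg(d)=dh_-(d)$. Hence
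$$
L_\delta g(x)\gs L_1h_-(d)=-1/g_-(d).
$$
Substituting these bounds in (\ref{stein}), we obtain
$$
\P(W\gs d+1)\ls\frac{g_+(d)}{g_+(d)+g_-(d)} .
$$
The substitution $y=\nu e^s$ turns $K(d,s)\,ds$ into a constant multiple of $y^{\nu+d-1}e^{-y}dy$. This proves (\ref{gamma}).

For $d=1/3$ the right side of (\ref{gamma}) is at most $1/2$, by the theorem of Chen and Rubin. For $d=0$, note that $\Gamma_\nu$ has mean $\nu$ and a log-concave density. So $G(x)=\P(\Gamma_\nu>x)$ is log-concave, and Jensen's inequality gives $\log G(\nu)\gs\E\log G(\Gamma_\nu)=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shift}]
We may assume $w\ne0$. Let $\lambda=u+\frac83\|w\|_\infty$ and $\tau=\min\{j:M_j\gs\lambda\}$, with $\min\emptyset=\infty$. Given $\mathcal F_j$, the variables $m_i(j)-m_i(N)$ are independent and centered, and the $i$th takes values in $\{m_i(j)-w_i,m_i(j)+w_i\}$. Lemma \ref{median}, applied conditionally to $W=(M_j-M_N)/(2\|w\|_\infty)$, shows that $\P(M_N\gs u\mid\mathcal F_j)\gs1/2$ on $\{\tau=j\}$. Summing over $j$ and using Lemma \ref{mart}, we get
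$$
\P(Y\gs u)=\P(M_N\gs u)\gs\tfrac12\P(\tau\ls N)\gs\tfrac12\P(X\gs\lambda).
$$
The same argument with $\lambda=u+2\|w\|_\infty$ and the second estimate of Lemma \ref{median} gives (\ref{shifte}).
\end{proof}

\section{Antichains}

When $\|w\|_\infty\ls u$, Theorem \ref{three} follows from (\ref{shifte}). To pass to the general case we need local estimates for sums with small coefficients. They come from the concentration argument used in Stein's method (see \cite{CGS}); related estimates for Bernoulli sums are in \cite{KK}. We write $|I|$ for the Lebesgue measure of a set $I\subset\R$ and put $f_I(x)=|I\cap(-\infty,x]|$.

\begin{lema}\label{local}
If $\|w\|_\infty\ls1$, then for every $y\in\R$,
$$
\tfrac12\,\E\, Yf_{[y-1,y+1]}(Y)\ls\sigma^2\,\P(|Y-y|\ls1)\ls\E\, Yf_{[y-2,y+2]}(Y).
$$
\end{lema}
\begin{proof}
Discard the zero coefficients. Let $J_i$ be the closed segment with center $Y-w_i\va_i$ and length $2w_i\ls2$, and let $N_i$ be the number of its endpoints that lie in $[y-1,y+1]$. Averaging over $\va_i$ shows that $\E N_i=2\P(|Y-y|\ls1)$ and that, for every bounded interval $I$,
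$$
\E\, Yf_I(Y)=\sum_i w_i^2\,\E\frac{|I\cap J_i|}{|J_i|}.
$$
If $N_i=0$, then $J_i$ does not meet $[y-1,y+1]$. So for $I=[y-1,y+1]$ the fraction is at most $N_i$. If an endpoint of $J_i$ lies in $[y-1,y+1]$, then the adjacent half of $J_i$ lies in $[y-2,y+2]$. So for $I=[y-2,y+2]$ the fraction is at least $N_i/2$.
\end{proof}

\begin{coro}\label{small}
Suppose that $\|w\|_\infty\ls1$, and let $s=\P(X\gs3)$. Then for every $y\gs0$,
$$
\P(|Y|<1)\ls1-\frac{2s}3\qquad\text{and}\qquad\P\big(\big||Y|-y\big|<1\big)\ls\frac43-\frac{2s}3 .
$$
\end{coro}
\begin{proof}
By (\ref{shifte}), $s\ls3\,\P(Y\gs1)=\frac32\P(|Y|\gs1)$, which is the first claim. Put $r=\P(||Y|-y|\gs1)$. The second claim says that $s\ls(1+3r)/2$, so we may assume $r\ls1/3$ and $\sigma>0$. Let $f=f_{[y-2,y+2]}$ and $h(x)=f(x)-f(-x)$. Then $|h(x)|$ is the length of $[-|x|,|x|]\cap[y-2,y+2]$. It is always at most $4$, and it is at most $3$ when $|x|\ls y+1$. By symmetry, Lemma \ref{local} and the Cauchy--Schwarz inequality,
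$$
\sigma^2(1-r)\ls2\sigma^2\,\P(|Y-y|\ls1)\ls2\,\E\, Yf(Y)=\E\, Yh(Y)\ls\sigma\sqrt{9+7r}.
$$
For $r\ls1/3$ we have $\sqrt{9+7r}\ls3+3r\ls(3+9r)(1-r)$. Thus $\sigma\ls3+9r$, and (\ref{doob}) gives $s\ls\sigma/6\ls(1+3r)/2$.
\end{proof}

\noindent The large coefficients are handled as in Erd\H os' solution of the Littlewood--Offord problem \cite{Erd}. To reach the exact factor we also use the case of equality in Sperner's theorem. For $0\ls k\ls n$ we write
$$
X^{(k)}=\sup_{t\in[0,1]}\sum_{i>k}a_i(t)\va_i .
$$

\begin{proof}[Proof of Theorem \ref{three}]
By scaling we may take $u=1$. Relabel the functions so that $w_i\gs1$ exactly for $i\ls k$, and put
$$
B=\sum_{i\ls k}w_i\va_i,\qquad Z=Y-B,\qquad q=\P(|Y|<1),\qquad s=\P(X^{(k)}\gs3).
$$
If $\va_1=\dots=\va_k=-1$ and $X^{(k)}<3$, then $X<3$. Hence $\P(X\gs3)\ls1-2^{-k}(1-s)$. Since $3\,\P(Y\gs1)=\frac32(1-q)$, it suffices to prove that
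\begin{equation}\label{goal}
2^kq\ls\frac{2^k+2}{3}-\frac{2s}{3}.
\end{equation}
For $k=0$ this is the first claim of Corollary \ref{small}, so let $k\gs1$. Changing one of the first $k$ signs from $-1$ to $1$ increases $B$ by at least $2$. Therefore
$$
\mathcal A_z=\{x\in\{-1,1\}^k:\ |B(x)+z|<1\}
$$
is an antichain for every $z$, and Sperner's theorem gives
\begin{equation}\label{erdos}
\P(|B+z|<1)\ls p_k,\qquad z\in\R .
\end{equation}
If $k\gs5$, then $q\ls p_5=5/16<1/3$, and (\ref{goal}) follows. For $k\ls4$ we use the case of equality, which gives
$$
2^kq=\E\,\#\mathcal A_Z\ls\binom{k}{\lfloor k/2\rfloor}-1+\P(\mathcal A_Z\text{ is a middle layer}).
$$
Fix a point $x$ of a middle layer and let $y=|B(x)|$. If $k$ is even, the middle layer contains both $x$ and $-x$, so the last event implies $|Z|<1$. If $k$ is odd, each of the two middle layers contains $x$ or $-x$, so the event implies $||Z|-y|<1$. Corollary \ref{small}, applied to $(a_i)_{i>k}$, now yields
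$$
2^kq\ls\binom{k}{\lfloor k/2\rfloor}+\frac13\1_{\{k\text{ odd}\}}-\frac{2s}3 .
$$
For $k=1,2,3,4$ the first two terms add up to $\frac43,2,\frac{10}3,6$ respectively. In each case this equals $(2^k+2)/3$, which proves (\ref{goal}).
\end{proof}

\begin{rema}
Theorem \ref{three} remains true when the $\va_i$ are replaced by arbitrary independent symmetric real random variables $\xi_i$. It suffices to condition on their moduli and apply the theorem to the functions $|\xi_i|a_i$.
\end{rema}

\section{Persistence}

For Brownian motion on $[0,\sigma^2]$, the probability of staying below a level $\lambda\in(0,\sigma]$ is of order $\lambda/\sigma$. We first show that our process satisfies a lower bound of this order, whatever the size of its coefficients.

\begin{prop}\label{persist}
For every $\lambda>0$ we have $\P(X<\lambda)\gs(1+4\sqrt2\,\sigma/\lambda)^{-1}$.
\end{prop}
\begin{proof}
We may assume $\sigma>0$. Choose the points in (\ref{chain}) so that $0<v_{j+1}-v_j\ls\lambda^2$ for $j<N$. Let $\tau=\min\{j:M_j\gs\lambda\}$ and $\mu_j=\E(\lambda-M_j)\1_{\{\tau>j\}}$. By the martingale property, $\mu_j-\mu_{j-1}=\E(M_j-\lambda)\1_{\{\tau=j\}}\gs0$. Hence $\lambda=\mu_0\ls\mu_j\ls\mu_N$.

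Since $M_j$ has the law of a Bernoulli sum, $|\lambda-M_j|$ has the law of the modulus of that sum with one more coefficient, equal to $\lambda$. So (\ref{szarek}) gives, for $j<N$,
$$
\E(\lambda-M_j)_+\gs\tfrac12\E|\lambda-M_j|\gs\sqrt{(\lambda^2+v_j)/8}\gs\sqrt{v_{j+1}/8}.
$$
Both $(\lambda-M_j)_+$ and $\1_{\{\tau>j\}}$ are non-increasing functions of the $U_{il}$. By Harris' inequality,
$$
\mu_N\gs\mu_j=\E(\lambda-M_j)_+\1_{\{\tau>j\}}\gs\P(\tau>j)\sqrt{v_{j+1}/8}.
$$
Stopping the two martingales of Lemma \ref{mart}, we obtain
\begin{align*}
\E(\lambda-M_{\tau\wedge N})^2&=\lambda^2+\sum_{j=0}^{N-1}\P(\tau>j)(v_{j+1}-v_j)\\
&\ls\lambda^2+\sqrt8\,\mu_N\sum_{j=0}^{N-1}\frac{v_{j+1}-v_j}{\sqrt{v_{j+1}}}\ls\lambda^2+4\sqrt2\,\sigma\mu_N .
\end{align*}
The Cauchy--Schwarz inequality now gives $\mu_N^2\ls\P(\tau>N)(\lambda^2+4\sqrt2\,\sigma\mu_N)$. It remains to divide by $\mu_N^2$ and use $\mu_N\gs\lambda$ and (\ref{comp}).
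\end{proof}

\noindent Next we need a matching upper bound for $\P(|Y|\ls R)$. We use Esseen's Fourier method \cite{Ess} and, as in Hal\'asz \cite{Hal}, estimate the level sets of the characteristic function. For $0\ls k\ls n$ put $\sigma_k=(\sum_{i>k}w_i^2)^{1/2}$.

\begin{lema}\label{fourier}
Let $w_1\gs\dots\gs w_n\gs0$, $R>0$ and $\alpha,\beta\gs0$. Suppose that $p_k\ls\alpha+\beta\sigma_k$ whenever $0\ls k\ls\#\{i:w_i\gs R\}$. Then
$$
\P(|Y|\ls R)\ls13(\alpha+\beta R).
$$
\end{lema}
\begin{proof}
By scaling we may take $R=1$. Let $\phi(t)=\prod_i\cos(w_it)$. The function
$$
x\mapsto\int_{-\pi/2}^{\pi/2}\Big(1-\frac{2|t|}{\pi}\Big)\cos(tx)\,dt=\frac\pi2\Big(\frac{\sin(\pi x/4)}{\pi x/4}\Big)^2
$$
is non-negative, and is at least $4/\pi$ on $[-1,1]$. Hence
\begin{equation}\label{esseen}
\P(|Y|\ls1)\ls\frac\pi2\int_0^{\pi/2}|\phi(t)|\,dt=\frac\pi2\int_0^\infty|T_r|\,re^{-r^2/2}\,dr,
\end{equation}
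where $T_r=\{t\in[0,\pi/2]:|\phi(t)|\gs e^{-r^2/2}\}$.

We will use the bound $\cos x\ls e^{-x^2/2}$ on $[0,\pi/2]$ and its consequence
\begin{equation}\label{cos}
\int_0^L|\cos x|^\gamma dx\ls\frac{3L}2\sqrt{\frac{2}{\pi\gamma}},\qquad L\gs\pi/2,\ \gamma>0 .
\end{equation}
To check (\ref{cos}), let $\kappa=\frac2\pi\int_0^{\pi/2}\cos^\gamma x\,dx\ls\sqrt{2/(\pi\gamma)}$. The integral in (\ref{cos}) equals $\kappa L$ when $L$ is a multiple of $\pi/2$. On $[\pi/2,\pi]$ it is convex in $L$, hence at most $\kappa L$. For $L\gs\pi$ it is at most $\kappa(L+\pi/2)\ls3\kappa L/2$.

Fix $r>0$. Let $\theta=\max T_r\in(0,\pi/2]$ and $k=\#\{i:w_i\theta\gs\pi/2\}$. The hypothesis applies to this $k$. Also $e^{-r^2/2}\ls|\phi(\theta)|\ls e^{-\theta^2\sigma_k^2/2}$, so $\theta\sigma_k\ls r$. Consequently
$$
\theta p_k\ls\frac\pi2\alpha+\beta r .
$$
If $k=0$, then $|T_r|\ls\theta=\theta p_0$. If $k\gs1$, the inequality between the arithmetic and geometric means and (\ref{cos}) give
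\begin{align*}
|T_r|&\ls\sqrt e\int_0^\theta\prod_{i\ls k}|\cos(w_it)|^{1/r^2}dt\ls\frac{\sqrt e}{k}\sum_{i\ls k}\int_0^\theta|\cos(w_it)|^{k/r^2}dt\\
&\ls\frac32\sqrt{\frac{2e}{\pi}}\,\frac{r\theta}{\sqrt k}\ls\frac{2r\theta}{\sqrt k}\ls4r\theta p_k .
\end{align*}
In both cases $|T_r|\ls\max\{1,4r\}(\frac\pi2\alpha+\beta r)$. Finally,
\begin{align*}
\int_0^\infty\max\{1,4r\}\,re^{-r^2/2}dr&\ls4\sqrt{\pi/2}+\tfrac1{32}<5.1,\\
\int_0^\infty\max\{1,4r\}\,r^2e^{-r^2/2}dr&\ls8+\tfrac1{192}<8.1 .
\end{align*}
Since $5.1\,\pi^2/4<13$ and $8.1\,\pi/2<13$, the lemma follows from (\ref{esseen}).
\end{proof}

\noindent When the small coefficients have large total variance, the dilation absorbs the constant $13$. Otherwise we distinguish two cases, according to whether Erd\H os' bound (\ref{erdos}) is nearly attained at many points.

\begin{proof}[Proof of Theorem \ref{two}]
Take $u=1$, and put $q=\P(|Y|<1)$ and $\rho=\P(X<250)$. Since $2\,\P(Y\gs1)=1-q$, we have to prove that $q\ls\rho$.

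On the event in (\ref{ballot}), summation by parts and (S1) give $\sum_{i\ls k}a_i(t)\va_i\ls0$ for all $t$. By independence,
\begin{equation}\label{split}
\rho\gs p_k\,\P(X^{(k)}<250),\qquad 0\ls k\ls n .
\end{equation}
Since $4\sqrt2/250<1/44$, Proposition \ref{persist} applied to $X^{(k)}$ yields
\begin{equation}\label{pk}
p_k\ls\rho\,(1+\sigma_k/44),\qquad 0\ls k\ls n .
\end{equation}
Let $l=\#\{i:w_i\gs1\}$, $B=\sum_{i\ls l}w_i\va_i$, $Z=Y-B$ and $F(z)=\P(|B+z|<1)$. The function $F$ is even, $q=\E F(Z)$, and $F\ls p_l$ by (\ref{erdos}). Consider the intervals $I_j=[4j+1,4j+3]$ for $j=0,\dots,24$.

\smallskip
\noindent\emph{Case 1: $\sigma_l\gs20$.} For $k\ls l$ we have $\sigma_k\gs20$, so (\ref{pk}) gives $p_k\ls\rho(\frac1{20}+\frac1{44})\sigma_k$. Lemma \ref{fourier} with $R=1$ and $\alpha=0$ shows that
$$
q\ls13\Big(\frac1{20}+\frac1{44}\Big)\rho=\frac{52}{55}\,\rho\ls\rho .
$$

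\noindent\emph{Case 2: $\sigma_l<20$, and each $I_j$ contains a point $z_j$ with $F(z_j)\gs\frac{49}{50}p_l$.} The fifty open intervals of length $2$ centered at the points $\pm z_j$ are disjoint and contained in $[-100,100]$. Hence $\P(|B|\ls100)\gs49p_l$. For $k\ls l$ put $\sigma_k'=(\sum_{k<i\ls l}w_i^2)^{1/2}$. Then $\sigma_k\ls\sigma_k'+20$, so (\ref{pk}) gives $p_k\ls\rho(64+\sigma_k')/44$. Lemma \ref{fourier}, applied to $B$ with $R=100$, yields
$$
49p_l\ls\P(|B|\ls100)\ls13\cdot\frac{164}{44}\,\rho\ls49\rho .
$$
Thus $q\ls p_l\ls\rho$.

\smallskip
\noindent\emph{Case 3: $\sigma_l<20$, and $F<\frac{49}{50}p_l$ on some $I=I_j$.} The same bound holds on $-I$, so
\begin{equation}\label{gain}
q\ls p_l\Big(1-\frac1{25}\P(Z\in I)\Big).
\end{equation}
Since $I\subset[1,99]$, the left inequality of Lemma \ref{local}, applied to $Z$, gives
$$
100\,\P(Z\gs100)\ls\tfrac12\E\, Zf_I(Z)\ls\sigma_l^2\,\P(Z\in I)\ls400\,\P(Z\in I).
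$$
Stop the partial sums of $Z$ when they first reach $[100,\infty)$. By L\'evy's inequality this happens with probability at most $2\,\P(Z\gs100)$, and the stopped sum is then less than $101$. Hoeffding's inequality for the remaining terms gives
$$
\P(Z\gs247)\ls2\,\P(Z\gs100)\,e^{-146^2/800}\ls8e^{-26}\,\P(Z\in I).
$$
Therefore, by (\ref{shift2}),
$$
\P(X^{(l)}\gs250)\ls2\,\P(Z\gs247)\ls\frac1{25}\P(Z\in I).
$$
Together with (\ref{gain}) and (\ref{split}), this shows that $q\ls p_l\,\P(X^{(l)}<250)\ls\rho$.
\end{proof}

\begin{rema}
The factor $2$ in (\ref{shift2}) is also optimal, whatever multiple of $\|w\|_\infty$ is used as the shift. Indeed, for $a_i=\1_{[i/n,1]}$, $u=1$ and $n\to\infty$, the left side tends to $1$, while $\P(Y\gs1)\ls1/2$. A shift of order $\|w\|_\infty$ is needed: in the first example of Proposition \ref{examples} we have $\P(X\gs u+\|w\|_\infty/16)=3\,\P(Y\gs u)$ for $u=\|w\|_\infty/16$.
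\end{rema}

\end{document}
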